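# Worst-case complexity of memoryless and limited-memory BFGS methods scaled by weak secant relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limited-memory BFGS method with $m$ stored pairs, including the memoryless case $m=1$, when its initial matrix is a multiple of the identity fixed by a weak secant relation. For smooth strongly convex functions with condition number $\kappa$, the iteration bounds known to us grow exponentially with $m$. We prove that, with a Wolfe line search and the usual scaling, $O(m\kappa^{3/2}\log(1/\varepsilon))$ iterations reduce the error by a factor $\varepsilon$, in any dimension. If the weak secant relation is averaged over the stored pairs, $O(m\kappa\log(1/\varepsilon))$ iterations suffice. For fixed $m$ the latter dependence on $\kappa$ is sharp: in dimension of order $\kappa/m$, the method with exact line searches can need $\Omega(\kappa/m)$ iterations to halve the error, whatever the scaling. We also give polynomial bounds for Armijo backtracking. Without strong convexity, both scalings converge under the Wolfe line search on every smooth convex function with a bounded level set. All the upper bounds follow from a determinant inequality for discarding the oldest pair.

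**Keywords:** Large-scale optimization; Limited-memory BFGS; Memoryless quasi-Newton methods; Weak secant relations; Worst-case complexity

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and convex, and $n$ is too large for an $n\times n$ matrix to be stored. A quasi-Newton method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $H_k$ is positive definite. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step length $\alpha_k>0$ must satisfy the Armijo condition

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad 0<c_1<1. \tag{1.3}$$

A Wolfe line search also enforces

$$g_{k+1}^Ts_k\ge c_2g_k^Ts_k,\qquad c_1<c_2<1. \tag{1.4}$$

Classical updates satisfy the secant equation $H_{k+1}y_k=s_k$. Lim and Leong [10] construct memoryless updates from either of two scalar consequences of it,

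$$y_k^THy_k=y_k^Ts_k, \tag{1.5}$$

$$s_k^THy_k=s_k^Ts_k. \tag{1.6}$$

The first is due to Dennis and Wolkowicz [3]. Lim and Leong use the resulting freedom to seek well-conditioned matrices, and their convergence argument rests on uniform eigenvalue bounds. This raises a question. Must a method with $O(n)$ storage give up the secant equation to have a worst-case guarantee comparable to that of the gradient method?

The principal low-storage method that keeps the secant equation is limited-memory BFGS, or L-BFGS [11, 14]. It applies the last $m$ BFGS updates to a matrix $\theta_kI$, which is usually chosen to satisfy (1.5). Liu and Nocedal [11] proved linear convergence for strongly convex functions, also by bounding the eigenvalues of every $H_k$. If $\kappa$ is the condition number of $f$, explicit versions of this argument bound the condition number of $H_k$ by $((n+m)\kappa)^{n+m}$ [12]. Dimension-free refinements still contain a factor of order $\kappa^m$ [5, 19]. We know of no earlier iteration bound that is polynomial in both $m$ and $\kappa$.

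Much more is known for BFGS with full memory. Powell [15] controlled a product of step lengths by following the determinant from one iteration to the next, and obtained convergence without strong convexity. His argument was developed in [1], and explicit rates appear in [4, 7]. It does not apply directly to L-BFGS, which rebuilds its matrix at every iteration. For $m=1$, qualitative convergence results are given in [6, 17].

We show that Powell's determinant argument survives the discarding of old pairs. For strongly convex $f$, the number of iterations needed to reduce $f-f^*$ by a factor $\varepsilon$ is then at most $\log(1/\varepsilon)$ times the following quantities. The hidden constants depend only on the line search parameters.

| Relation imposed on $\theta_kI$ | Wolfe search | Armijo backtracking |
|---|---|---|
| (1.5), averaged over the stored pairs | $O(m\kappa)$ | $O(m^2\kappa^2)$ |
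| (1.5) for the latest pair (usual L-BFGS) | $O(m\kappa^{3/2})$ | $O(m^2\kappa^{5/2})$ |
| (1.6) for the latest pair | $O(m\kappa^2)$ | $O(m^2\kappa^3)$ |

The last column assumes $\theta_0\ge1/L$, where $L$ is the Lipschitz constant of the gradient. For $m=1$ the first two methods coincide. Thus the secant equation can be kept: for fixed $m$ and Wolfe steps, an averaged weak relation on the initial matrix gives the complexity order of the gradient method.

We also prove a lower bound of order $\kappa/m$ that holds for every scaling. Finally, for the first two scalings and Wolfe steps, we extend Powell's convergence theorem for convex functions to L-BFGS.

Section 2 defines the methods and proves the determinant inequality. Section 3 contains the upper bounds, and Sect. 4 the lower bound.

## 2 Limited-memory updates with weak secant scaling

For a pair with $s_j^Ty_j>0$, the BFGS update of a positive definite matrix $B$ is

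$$\Phi_j(B)=B-\frac{Bs_js_j^TB}{s_j^TBs_j}+\frac{y_jy_j^T}{s_j^Ty_j}. \tag{2.1}$$

It is positive definite and satisfies the standard identities

$$\Phi_j(B)^{-1}=V_jB^{-1}V_j^T+\frac{s_js_j^T}{s_j^Ty_j},\qquad V_j=I-\frac{s_jy_j^T}{s_j^Ty_j}, \tag{2.2}$$

$$\det\Phi_j(B)=\frac{s_j^Ty_j}{s_j^TBs_j}\det B. \tag{2.3}$$

For $i\le k$ and $\beta>0$, define

$$B_{i,k}(\beta)=\Phi_{k-1}\circ\cdots\circ\Phi_i(\beta I),\qquad \ell_j=\frac{y_j^Ty_j}{s_j^Ty_j},$$

with $B_{k,k}(\beta)=\beta I$. Let $m\ge1$ and $i_k=\max(0,k-m)$. The L-BFGS matrices are

$$B_k=B_{i_k,k}(1/\theta_k),\qquad H_k=B_k^{-1}. \tag{2.4}$$

The product $H_kg_k$ takes $O(mn)$ operations and storage [14]. Each update subtracts a positive semidefinite matrix and adds one of norm $\ell_j$, so

$$\|B_k\|\le\frac1{\theta_k}+\sum_{j=i_k}^{k-1}\ell_j. \tag{2.5}$$

For $k\ge1$, imposing (1.5) or (1.6) on $\theta_kI$ for the latest pair gives, respectively,

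$$\theta_k=\frac1{\ell_{k-1}}, \tag{S1}$$

$$\theta_k=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}. \tag{S2}$$

The two updates in [10] reduce to these multiples of the identity whenever the respective multiple is at most one. We can also require that the ratios $y_j^T(\theta_kI)y_j/y_j^Ts_j$ have mean one over the stored pairs. This gives

$$\frac1{\theta_k}=\frac1{k-i_k}\sum_{j=i_k}^{k-1}\ell_j. \tag{S3}$$

**Algorithm 2.1** (L-BFGS)

Step 1. *Choose $x_0$ and $\theta_0>0$, and set $k=0$.*

Step 2. *Stop if $g_k=0$. Otherwise compute $d_k=-H_kg_k$ from (2.4).*

Step 3. *For the Wolfe version, take any $\alpha_k>0$ satisfying (1.3) and (1.4). For the backtracking version, take the first of $1,\tau,\tau^2,\ldots$ satisfying (1.3), where $0<\tau<1$.*

Step 4. *Compute $x_{k+1}$, $s_k$, $y_k$ and $\theta_{k+1}$. Increase $k$ by one and go to Step 2.*

The inequality $s_k^Ty_k>0$ follows from (1.4) in the Wolfe version. We use backtracking only for strongly convex functions, where it is automatic.

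The first two parts of the next lemma are familiar properties of Schur complements.

**Lemma 2.1** *Let $\Phi$ be a composition of updates (2.1) with fixed pairs, and let $A,B$ be positive definite.*

(a) *If $A\preceq B$, then $\Phi(A)\preceq\Phi(B)$.*

(b) *For $t>0$, $\Phi(tB)\succeq\min(1,t)\,\Phi(B)$.*

(c) *For every vector $u$, $\det\Phi(A+uu^T)\le(1+u^TA^{-1}u)\det\Phi(A)$.*

*Proof* For a single update,

$$v^T\Phi_j(B)v=\min_{\xi\in\mathbb R}\,(v-\xi s_j)^TB(v-\xi s_j)+\frac{(y_j^Tv)^2}{s_j^Ty_j}.$$

This gives (a) and (b) for one update, and induction gives them for a composition.

For (c), put $B=A+uu^T$ and $\lambda=1+u^TA^{-1}u$. Then $A\preceq B\preceq\lambda A$, so (a) and (b) imply

$$\Phi(A)\preceq\Phi(B)\preceq\lambda\Phi(A).$$

Hence the eigenvalues of $\Phi(A)^{-1}\Phi(B)$ lie in $[1,\lambda]$. By (2.2),

$$\Phi(A)^{-1}-\Phi(B)^{-1}=U(A^{-1}-B^{-1})U^T,$$

where $U$ is a product of matrices $V_j$. The right side has rank at most one. At most one of those eigenvalues therefore differs from $1$, and their product is at most $\lambda$. □

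We measure the curvature predicted along the next step, relative to the curvature observed there, by

$$q_k(\beta)=\frac{s_k^TB_{i_k,k}(\beta)s_k}{s_k^Ty_k}.$$

The product of these numbers has a lower bound that involves neither $m$ nor $n$.

**Theorem 2.1** *For any pairs with $s_k^Ty_k>0$, any $\beta>0$ and any $N\ge1$,*

$$\prod_{k=0}^{N-1}q_k(\beta)\ge\prod_{k=0}^{N-1}\frac{\beta}{\beta+\ell_k}. \tag{2.6}$$

*Proof* We omit the argument $\beta$. For $i<k$, we have $\Phi_i(\beta I)\preceq\beta I+y_iy_i^T/s_i^Ty_i$. Apply Lemma 2.1(a) and (c) to $\Phi_{k-1}\circ\cdots\circ\Phi_{i+1}$, which is the identity map if $k=i+1$. This bounds the effect of discarding the oldest pair:

$$\det B_{i,k}\le(1+\ell_i/\beta)\det B_{i+1,k}. \tag{2.7}$$

Define

$$\Omega_k=\det B_{i_k,k}\prod_{j<i_k}(1+\ell_j/\beta).$$

By (2.3), $\det B_{i_k,k+1}=q_k^{-1}\det B_{i_k,k}$. Using (2.7) if $i_{k+1}>i_k$, we obtain $\Omega_{k+1}\ge\Omega_k/q_k$.

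On the other hand, $\Omega_0=\beta^n$, and repeated use of (2.7) gives

$$\Omega_N\le\beta^n\prod_{j<N}(1+\ell_j/\beta).$$

Thus $\prod_{k<N}q_k^{-1}\le\Omega_N/\Omega_0\le\prod_{j<N}(1+\ell_j/\beta)$. □

The theorem does not require the steps to have been generated by the matrices $B_{i_k,k}(\beta)$. We may therefore choose $\beta$ after the run. Lemma 2.1(b) relates it to the scaling actually used:

$$\frac{s_k^TB_ks_k}{s_k^Ty_k}\ge\min\Big(1,\frac1{\beta\theta_k}\Big)\,q_k(\beta). \tag{2.8}$$

## 3 Convergence analysis

**Assumption 3.1**

1. The function $f$ is convex and attains its minimum value $f^*$.
2. Its gradient is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

These conditions imply $\ell_k\le L$. If $f$ is also $\mu$-strongly convex, we put $\kappa=L/\mu$, and then

$$\mu\le\frac{s_k^Ty_k}{\|s_k\|^2}\le\ell_k\le L. \tag{3.1}$$

Throughout, $N\ge1$ is a number of completed iterations. Write

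$$\Delta_k=f(x_k)-f^*,\qquad r_k=\frac{s_k^TB_ks_k}{\|B_k\|\,s_k^Ty_k},\qquad K=2(m+1)L.$$

**Lemma 3.1** *Suppose that Assumption 3.1 holds.*

(a) *A Wolfe step satisfies*

$$|g_k^Ts_k|\ge(1-c_2)r_k\|g_k\|^2,\qquad \Delta_k-\Delta_{k+1}\ge c_1(1-c_2)r_k\|g_k\|^2.$$

(b) *If $f$ is $\mu$-strongly convex and $\theta_k\ge1/L$, a backtracking step satisfies*

$$\Delta_k-\Delta_{k+1}\ge\frac{\tau c_1(1-c_1)}{(m+1)\kappa}\,r_k\|g_k\|^2.$$

*Proof* Since $g_k$ is a multiple of $B_ks_k$,

$$\frac{(g_k^Ts_k)^2}{\|g_k\|^2}=\frac{(s_k^TB_ks_k)^2}{s_k^TB_k^2s_k}\ge\frac{s_k^TB_ks_k}{\|B_k\|}=r_k\,s_k^Ty_k. \tag{3.2}$$

Condition (1.4) gives $s_k^Ty_k\ge(1-c_2)|g_k^Ts_k|$. Together with (3.2) and (1.3), this proves (a).

For (b), inequalities (3.1) and (3.2) give

$$1\ge\frac{(g_k^Td_k)^2}{\|g_k\|^2\|d_k\|^2}\ge\mu r_k.$$

If $\alpha_k=1$, then (1.3) and (2.5) show that the decrease is at least

$$c_1g_k^TH_kg_k\ge\frac{c_1\|g_k\|^2}{(m+1)L}\ge\frac{c_1r_k\|g_k\|^2}{(m+1)\kappa}.$$

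Otherwise the trial $\alpha_k/\tau$ failed. The Lipschitz condition then implies $\alpha_k/\tau\ge2(1-c_1)|g_k^Td_k|/(L\|d_k\|^2)$, so the decrease is at least $2\tau c_1(1-c_1)r_k\|g_k\|^2/\kappa$. Either bound implies (b). □

**Lemma 3.2** *Suppose that Assumption 3.1 holds. In the following, sums run over $0\le k<N$.*

(a) *With (S3), $\sum r_k\ge N/K$.*

(b) *With (S1), for every $\beta\in(0,L]$,*

$$\sum r_k\max\Big(\frac{\beta}{\ell_k},\frac{\ell_k}{\beta}\Big)\ge\frac NK.$$

(c) *If $f$ is $\mu$-strongly convex and $\theta_k\in[1/L,1/\mu]$ for $k\ge1$, then $\sum r_k\ge N/(\kappa K)$.*

*Proof* Whatever the value of $\theta_0$, we have $r_0=q_0(\beta)/\beta$. Hence

$$r_0\ge\frac{q_0(\beta)}{(m+1)L}\qquad(0<\beta\le L). \tag{3.3}$$

In each case we bound the product of the terms. The claim then follows from the arithmetic–geometric mean inequality.

(a) For $k\ge1$, we have $1/\theta_k\le L$, and (2.5) gives $\|B_k\|\le(m+1)/\theta_k$. By (2.8) with $\beta=L$,

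$$r_k\ge\frac{q_k(L)}{(m+1)L}.$$

Theorem 2.1 gives $\prod q_k(L)\ge2^{-N}$. With (3.3), this yields $\prod r_k\ge K^{-N}$.

(b) For $k\ge1$, we have $\|B_k\|\le(m+1)L$, so (2.8) gives

$$r_k\ge\frac{\min(1,\ell_{k-1}/\beta)}{(m+1)L}\,q_k(\beta).$$

Multiply these inequalities and (3.3), and insert the additional factor $\min(1,\ell_{N-1}/\beta)\le1$. Theorem 2.1 yields

$$\prod r_k\ge\prod\frac{\min(\beta,\ell_k)}{(m+1)L(\beta+\ell_k)}\ge K^{-N}\prod\frac{\min(\beta,\ell_k)}{\max(\beta,\ell_k)}.$$

(c) By (2.5), (2.8) and (3.3), $r_k\ge q_k(\mu)/((m+1)L)$ for every $k$. Theorem 2.1 gives $\prod q_k(\mu)\ge(2\kappa)^{-N}$. □

**Theorem 3.1** *Let $f$ satisfy Assumption 3.1 and be $\mu$-strongly convex. Put $\nu=1$ for (S3) and $\nu=3/2$ for (S1). Put $\nu=2$ for any other rule with $\theta_k\in[1/L,1/\mu]$ for $k\ge1$, such as (S2). Then the Wolfe version of Algorithm 2.1 satisfies*

$$\Delta_N\le\exp\Big(-\frac{c_1(1-c_2)\,N}{(m+1)\kappa^{\nu}}\Big)\Delta_0. \tag{3.4}$$

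*If $\theta_0\ge1/L$, the backtracking version satisfies*

$$\Delta_N\le\exp\Big(-\frac{\tau c_1(1-c_1)\,N}{(m+1)^2\kappa^{\nu+1}}\Big)\Delta_0. \tag{3.5}$$

*Proof* In Lemma 3.2(b), choose $\beta=\sqrt{\mu L}$. By (3.1), each maximum is then at most $\sqrt\kappa$. So in all three cases

$$\sum_{k<N}r_k\ge\frac{N}{K\kappa^{\nu-1}}.$$

Lemma 3.1 has the form $\Delta_k-\Delta_{k+1}\ge c\,r_k\|g_k\|^2$, with a constant $c$ for each line search. Strong convexity gives $\|g_k\|^2\ge2\mu\Delta_k$. Therefore

$$\Delta_N\le\exp\Big(-2\mu c\sum_{k<N}r_k\Big)\Delta_0.$$

Substituting the two values of $c$ proves (3.4) and (3.5). □

We now drop strong convexity. The numbers $\ell_k$ need not be bounded away from zero, so (S1) may produce arbitrarily large initial matrices. The freedom to choose $\beta$ after the run deals with this.

**Theorem 3.2** *Let $f$ satisfy Assumption 3.1, and let the level set $\{x:f(x)\le f(x_0)\}$ have finite diameter $R$. Then the Wolfe version of Algorithm 2.1 satisfies*

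$$\Delta_N\le\frac{2(m+1)LR^2}{c_1(1-c_2)N}\qquad\text{with (S3)}, \tag{3.6}$$

$$\Delta_N\le\frac{LR^2}{1-c_2}\Big(\frac{16(m+1)^2}{c_1N}\Big)^{1/3}\qquad\text{with (S1)}. \tag{3.7}$$

*Proof* We may assume $\Delta_N>0$. Convexity gives $\Delta_k\le R\|g_k\|$. By Lemma 3.1(a),

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac{c_1(1-c_2)r_k}{R^2}.$$

Summing, we obtain

$$\Delta_N\le\frac{R^2}{c_1(1-c_2)\sum_{k<N}r_k}. \tag{3.8}$$

Lemma 3.2(a) now proves (3.6).

For (S1), set $u=(1-c_2)\Delta_N/R^2$. Since $\Delta_N\le LR^2/2$, we have $u\le L/2$. For $k<N$, the Cauchy–Schwarz inequality, (1.4) and Lemma 3.1(a) give

$$\ell_k\ge\frac{s_k^Ty_k}{\|s_k\|^2}\ge\frac{(1-c_2)|g_k^Ts_k|}{R^2}\ge\frac{(1-c_2)^2r_k\|g_k\|^2}{R^2}\ge u^2r_k.$$

Bound the maximum in Lemma 3.2(b) by the sum of its two arguments. This yields

$$\frac NK\le\frac{N\beta}{u^2}+\frac L\beta\sum_{k<N}r_k.$$

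Choose $\beta=u^2/(2K)$, which is at most $L$. Then $\sum_{k<N}r_k\ge Nu^2/(4K^2L)$, and (3.8) becomes

$$\Delta_N^3\le\frac{4K^2LR^6}{c_1(1-c_2)^3N}.$$

This is (3.7). □

This proof uses the constant $L$ only through $\ell_k\le L$ and $\Delta_N\le LR^2/2$. It therefore also covers every twice continuously differentiable convex function with a bounded level set, with $L$ the largest Hessian norm on that set. That is the setting of Powell's theorem [15].

## 4 A worst-case example

On a strictly convex quadratic, L-BFGS with exact line searches reproduces the conjugate gradient method, whose complexity is of order $\sqrt\kappa$. We show that no fixed memory retains this rate on general strongly convex functions.

For $m=1$, the method with exact line searches is a nonlinear conjugate gradient method, and slow examples are classical [2, 13, 16]. A recent example for the related plane search is given in [9]. The construction below treats every $m$ and every scaling.

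**Theorem 4.1** *Let $m\ge1$, $0<\mu<L$, $\kappa=L/\mu$ and $N=\lfloor10^{-10}\kappa/m\rfloor\ge1$. There exist a $\mu$-strongly convex function on $\mathbb R^{N+2}$ with $L$-Lipschitz gradient and a point $x_0$ with the following property. For any positive $\theta_k$, L-BFGS with memory $m$ and exact line searches gives*

$$\Delta_N\ge\tfrac12\Delta_0.$$

*These $N$ steps satisfy (1.3) and (1.4) whenever $c_1\le1/500$.*

We prescribe the iterates and gradients, and then apply the following result.

**Lemma 4.1** (Taylor, Hendrickx and Glineur [18]) *Let $0<\mu<L$, and let finitely many triples $(z_k,a_k,F_k)$ be given. There is a $\mu$-strongly convex function $F$ with $L$-Lipschitz gradient such that $F(z_k)=F_k$ and $\nabla F(z_k)=a_k$ for all $k$ if and only if, for all $i,k$,*

$$F_i-F_k-a_k^T(z_i-z_k)\ge\frac\mu2\|z_i-z_k\|^2+\frac{\|a_i-a_k-\mu(z_i-z_k)\|^2}{2(L-\mu)}. \tag{4.1}$$

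In the example, every gradient is orthogonal to the stored steps, as it would be on a quadratic. Once in every $m+1$ iterations, however, the new gradient is correlated with the oldest stored gradient. This removes a fixed fraction of the accumulated search direction.

*Proof of Theorem 4.1* Multiplying $f$ by a positive constant and dividing every $\theta_k$ by it leaves the iterates unchanged. So we may assume

$$L=5000,\qquad \mu mN\le5\cdot10^{-7}. \tag{4.2}$$

Indices range over $0,\ldots,N$, and terms with a negative index are omitted.

*Step 1: weights.* Let $\rho_k=1/16$ if $k$ is a positive multiple of $m+1$, and let $\rho_k=0$ otherwise. Define

$$w_{jl}=\prod_{i=l+m}^{j}(1-\rho_i)\quad(l\le j),\qquad w_{jl}=0\quad(l>j).$$

Empty products equal one, so $w_{jl}=1$ for $0\le j-l<m$. Any $m+1$ consecutive factors include one equal to $15/16$. Hence

$$\sum_lw_{jl}\le32m,\qquad\sum_jw_{jl}\le32m, \tag{4.3}$$

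since both sums are at most $m-1+16(m+1)$. Any $2m$ consecutive factors include at most two that differ from one. Hence

$$w_{jl}\le(16/15)^2w_{jk}\qquad(k\le j,\ |l-k|\le2m). \tag{4.4}$$

For any vectors $g_l$, the sums $p_j=\sum_lw_{jl}g_l$ satisfy

$$p_j=p_{j-1}+g_j-\rho_jp_{j-m}. \tag{4.5}$$

This is immediate if $\rho_j=0$. If $\rho_j\ne0$, then $\rho_i=0$ for $j-m<i<j$. Thus $w_{j-m,l}=w_{j-1,l}$ for $l\le j-m$, and (4.5) follows by comparing coefficients.

*Step 2: gradients.* Put $\gamma=(400m)^{-1/2}$ and define

$$\gamma_0=\gamma,\qquad\pi_j=\sum_{l\le j}w_{jl}\gamma_l,\qquad\gamma_{j+1}=\gamma_j-\mu\pi_j.$$

By (4.2), (4.3) and induction, $0.9\gamma\le\gamma_j\le\gamma$ for all $j$.

Define symmetric matrices $E$ and $Z$ of order $N+1$ as follows. For $l\le k$, let

$$E_{lk}=\begin{cases}\gamma_l\gamma_k,&k-l<2m,\\[2pt] \gamma_k\sum_{i\le l}w_{k-m-1,i}\gamma_i,&k-l=2m,\\[2pt] 0,&k-l>2m.\end{cases}$$

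Whenever $\rho_k\ne0$, let $Z_{k-m,k}=\rho_k$ and $Z_{k-m-1,k}=-\rho_k$. All other entries of $Z$ on or above the diagonal are zero.

The row sums of $E$ are at most $68m\gamma^2=0.17$. Each row of $Z$ has at most four nonzero entries. Therefore, for $A=I-E+Z$, the absolute row sums of $A-I$ are at most $0.42$. In particular, $0\prec A\preceq2I$. Also, $A_{lk}=0$ if $|l-k|>2m$.

Choose $a_0,\ldots,a_N\in\mathbb R^{N+1}$ with Gram matrix $A$, and set

$$b_j=\sum_lw_{jl}a_l,\qquad g_k=(\gamma_k,a_k),\qquad p_j=(\pi_j,b_j).$$

These vectors satisfy (4.5). By construction,

$$\|g_k\|=1,\qquad g_l^Tg_k=0\quad(k-m<l<k),\qquad g_{k-m}^Tg_k=\rho_k. \tag{4.6}$$

*Step 3: inner products.* For $j<k$,

$$\sum_lw_{jl}Z_{lk}=\begin{cases}-\rho_k,&j=k-m-1,\\0,&\text{otherwise}.\end{cases} \tag{4.7}$$

Indeed, if $\rho_k\ne0$ then $\rho_{k-1}=0$, so $w_{j,k-m}=w_{j,k-m-1}=1$ for $k-m\le j<k$.

Now let $k-m\le j<k$. For $l\le k-2m$ we have $w_{jl}=\omega\,w_{k-m-1,l}$, where $\omega=\prod_{i=k-m}^j(1-\rho_i)$ does not depend on $l$. Moreover, $w_{k-m-1,k-2m}=1$. Hence (4.7) and the definition of $E$ give

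$$p_j^Tg_k=\omega\sum_{l\le k-2m}w_{k-m-1,l}(\gamma_l\gamma_k-E_{lk})=0\qquad(k-m\le j<k). \tag{4.8}$$

Next we claim that

$$g_i^Tp_j=1\qquad(j-m\le i\le j). \tag{4.9}$$

For $i=j$, this follows from (4.5), (4.6) and (4.8). For $i<j$, use induction on $j$ in

$$g_i^Tp_j=g_i^Tp_{j-1}+g_i^Tg_j-\rho_jg_i^Tp_{j-m}.$$

The last two terms vanish if $i>j-m$, and they cancel if $i=j-m$.

We also have

$$b_j^Ta_k\le0\quad(j<k),\qquad b_j^Ta_k=-\pi_j\gamma_k\quad(k-m\le j<k),\qquad b_j^Ta_k\ge\tfrac12w_{jk}\quad(j\ge k). \tag{4.10}$$

The first relation follows from (4.7) and the nonnegativity of the entries of $E$. The second restates (4.8). The third follows from (4.4) and the row sum bound, because $0.42\,(16/15)^2<1/2$.

*Step 4: interpolation.* Let $\sigma_j=1/4$ for $j<m$ and $\sigma_j=0$ otherwise. Define

$$z_0=0,\qquad F_0=0,\qquad z_{j+1}=z_j-b_j,\qquad F_{j+1}=F_j-\sigma_j.$$

Fix $i\ne k$. Put $h=\min(|i-k|,m)$, and let $T_{ik}$ be the left side of (4.1).

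If $i>k$, then $\sigma_j\le w_{jk}/4$ for $j\ge k$, so (4.10) gives

$$T_{ik}=\sum_{j=k}^{i-1}(b_j^Ta_k-\sigma_j)\ge\frac14\sum_{j=k}^{i-1}w_{jk}\ge\frac h4.$$

If $i<k$, then

$$T_{ik}=\sum_{j=i}^{k-1}(\sigma_j-b_j^Ta_k).$$

All these terms are nonnegative, and the last $h$ of them equal $\sigma_j+\pi_j\gamma_k$. This is at least $1/4$ if $j<m$, and at least $0.81m\gamma^2>1/500$ if $j\ge m$. In both cases,

$$T_{ik}\ge h/500. \tag{4.11}$$

Write $z_i-z_k=\pm\sum_lu_la_l$, where $u_l$ is a sum of $|i-k|$ weights $w_{jl}$. By (4.3), $0\le u_l\le32h$ and $\sum_lu_l\le32mN$. Since $A\preceq2I$, (4.2) and (4.11) give

$$\mu\|z_i-z_k\|^2\le2048\,\mu mNh\le T_{ik}.$$

Also $\|a_i-a_k\|^2\le4\le2000\,T_{ik}$. Consequently,

$$\|a_i-a_k-\mu(z_i-z_k)\|^2\le(4000+2\mu)T_{ik}\le(L-\mu)T_{ik}.$$

Each term on the right of (4.1) is thus at most $T_{ik}/2$. Let $F$ be the function given by Lemma 4.1, and set

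$$f(t,z)=\frac\mu2t^2+F(z),\qquad x_k=(\gamma_k/\mu,\,z_k).$$

Then $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\nabla f(x_k)=g_k$, and $s_k=-p_k$.

*Step 5: the points $x_k$ are the L-BFGS iterates.* By (4.8) and (4.9),

$$s_j^Ty_j=1,\qquad y_i^Ts_j=0\quad(j-m\le i<j). \tag{4.12}$$

Suppose that the method has generated $x_0,\ldots,x_k$, where $k<N$. The gradient $g_k$ is orthogonal to every stored step. So (2.2) gives

$$H_kg_k=\theta_kv,\qquad v=V_{k-1}\cdots V_{i_k}g_k.$$

The vector $v-g_k$ lies in the span of the stored steps. Moreover, $v$ is orthogonal to every stored $y_i$, because $y_i^TV_i=0$ and $y_i^TV_j=y_i^T$ for stored indices $j>i$.

By (4.5) and (4.12), $p_k$ has the same two properties. They determine a vector uniquely, since the matrix $(y_i^Ts_j)$ of the stored pairs is triangular with unit diagonal. Thus $d_k=-\theta_kp_k$. As $g_{k+1}^Tp_k=0$, the exact line search returns $x_{k+1}$.

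This step satisfies (1.4). It satisfies (1.3) for $c_1\le1/500$, because $g_k^Ts_k=-1$ and

$$f(x_k)-f(x_{k+1})=f(x_k)-f(x_{k+1})-g_{k+1}^T(x_k-x_{k+1})\ge T_{k,k+1}\ge\frac1{500}.$$

*Step 6: the error.* We have

$$\Delta_N\ge\frac{\gamma_N^2}{2\mu}\ge\frac{0.4\gamma^2}{\mu},\qquad \Delta_0-\Delta_N\le\frac{0.1\gamma^2}{\mu}+\frac N4.$$

By (4.2), $\gamma^2/\mu\ge5000N$. Hence $\Delta_0-\Delta_N\le\Delta_N$, as required. □

For fixed $m$ and $c_1\le1/500$, Theorems 3.1 and 4.1 determine the worst case over all dimensions. With (S3) and Wolfe steps, halving the error takes $\Theta(\kappa)$ iterations. This includes the usual memoryless BFGS method.

The same example shows that the order $1/N$ in (3.6) is sharp for fixed $m$. Take $\kappa=10^{10}mN$. Strong convexity gives $R^2\le8\Delta_0/\mu$, so $\Delta_N\ge LR^2/(16\kappa)$.

## 5 Conclusion

Discarding the oldest pair reduces the determinant of an L-BFGS matrix by at most the factor in (2.7), however many updates have followed that pair. This fact replaces bounds on the condition number of each matrix. It gives dimension-free polynomial complexity on smooth strongly convex functions. With Wolfe steps and either (S1) or (S3), it also gives convergence on smooth convex functions with bounded level sets. For fixed memory, the averaged weak secant scaling attains the complexity order of the gradient method, and no scaling can guarantee a better order for all Wolfe steps when $c_1\le1/500$.

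Three gaps remain.

- For the usual scaling (S1) with fixed $m\ge2$, we have shown only that the exponent of $\kappa$ lies between $1$ and $3/2$.
- For (S3), the dependence on the memory lies between $1/m$ and $m$.
- We do not claim that the backtracking bounds, the bound for (S2) or the rate (3.7) are sharp.

All our bounds count iterations rather than line search trials. Since the scalings considered here are multiples of the identity, it would also be of interest to combine them with provably good diagonal scalings, such as those studied in [8].
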